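# The Reach of Few Experiments: Nearly Sharp Trial Counts for Bounding the Harm Rate under Transportability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Mao (2025) identify the joint distribution of the potential outcomes of a $k$-level outcome from $k$ or more randomized trials with common state transition probabilities. We ask how many trials the same assumption needs in order to bound the treatment harm rate in a target trial. Point identification still takes $k$ trials when all cells of the joint distribution are positive. However, $O(\epsilon^{-1}\log^2k)$ trials with suitably randomized control distributions give sharp bounds of expected width at most $\epsilon$, for each transition matrix. Our main result is a nearly matching lower bound. For fixed $\delta>0$ and large $k$, we construct a joint distribution at which any collection of trials achieving width $\epsilon\in[k^{-1/4},1-\delta]$ has size $\Omega\{\epsilon^{-1}\log^2k/\log^9(\epsilon^{-1}\log k)\}$. For every fixed width in $(0,1)$, the worst-case number of well-chosen trials is therefore $(\log k)^{2+o(1)}$. The proof rests on a new rank bound for matrices that approximate the greater-than matrix in mean absolute error.

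**Keywords**: Data Fusion, Low-Rank Approximation, Ordinal Outcome, Partial Identification

## 1. Introduction

A treatment that helps on average may still hurt many of its recipients. The treatment harm rate measures this risk as the probability that the treated potential outcome $Y^1$ falls below the untreated potential outcome $Y^0$. One randomized trial generally gives only bounds on this probability (Fan and Park, 2010; Lu et al., 2018), which dependence assumptions can narrow (Mandel and Rodan, 2026).

Wu and Mao (2025) showed that several trials can do more. Suppose that the distribution of $Y^1$ given $Y^0$ is common to all trials, and that the control distributions have rank $k$, the number of outcome levels. Then the whole joint distribution is identified. Shahn and Madigan (2025) carry the argument over to strata of a single study. The rank condition requires at least $k$ trials or strata, which is costly for detailed outcomes. A composite of $d$ binary endpoints needs $2^d$ trials, and Wu and Wang (2026) list continuous outcomes as an open direction.

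In this article, we determine how far the number of trials can be lowered when a short interval for the harm rate is enough. We make three contributions.

First, we show that the number can be lowered exponentially. With $O(\epsilon^{-1}\log^2k)$ trials whose control distributions are suitable random reweightings of the target's, the sharp bounds have expected width at most $\epsilon$. The reweightings do not depend on the transition probabilities, and these are unrestricted.

Second, and most importantly, we prove that this construction is nearly optimal. For large $k$, we exhibit a joint distribution at which no choice of trials can save more than a factor $O\{\log^9(\epsilon^{-1}\log k)\}$, provided that $\epsilon\ge k^{-1/4}$ and $\epsilon$ is bounded away from one. This holds even for trials chosen with knowledge of the joint distribution. In particular, $(\log k)^{1.99}$ optimally chosen trials can leave almost the whole interval $[0,1]$ possible.

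Third, we describe the scope of the improvement. Approximating the whole joint distribution in total variation can take order $k$ trials. If the control distributions differ only by exponential tilts, bounding the harm rate can take at least order $\sqrt k$ trials. For bounded continuous outcomes under a margin condition, the best worst-case width from $m$ trials is $1/m$ up to a factor $\log^2m$.

Our work is related to low-rank approximation of the greater-than matrix $f(x,y)=\mathbb I(y<x)$. The construction adapts a known idea, hashing dyadic prefixes. This idea underlies range queries in the Count-Min sketch (Cormode and Muthukrishnan, 2005) and the $O(\epsilon^{-1}\log^2k)$ probabilistic rank bound for $f$ (Alman and Williams, 2017).

The closest lower bound is that approximating *every entry* of $f$ within $1/3$ requires rank $\Omega(\log^2k)$ (Alon et al., 2013; Kashin et al., 2018). Malykhin (2025) uses Haar coefficients to treat step functions in $L_q$ for $q>2$. These results do not apply here, because short bounds on the harm rate control only a *mean absolute* error. Lower bounds in stronger norms can fail in $L_1$, as they do for the Walsh system (see Malykhin, 2022). To our knowledge, Theorem 2(a) is the first lower bound with exponent two for mean absolute approximation of $f$.

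Section 2 gives the setup. Section 3 presents the construction and Section 4 the lower bounds. Section 5 treats continuous outcomes, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2. Setup

Let $G\in\{1,\dots,m\}$ index the trials and let $A\in\{0,1\}$ be the treatment. The potential outcomes take values in $\mathcal Y=\{0,\dots,k-1\}$, where $k\ge2$ and larger values are better. We observe $Y=Y^A$. Write
$$p_g(x)=\mathbb P(Y^0=x\mid G=g),\qquad q_g(y)=\mathbb P(Y^1=y\mid G=g).$$
Trial 1 is the target, and we assume $p_1(x)>0$ for all $x$. Let $\mu$ be the distribution of $(Y^0,Y^1)$ in that trial. The estimand is
$$\mathrm{THR}=\mathbb P(Y^1<Y^0\mid G=1)=\mathbb E_\mu f,\qquad f(x,y)=\mathbb I(y<x).$$
We call $(p_2,\dots,p_m)$ the *design*. Logarithms are natural unless a base is shown.

**Example 1** (Prioritized endpoints). Suppose that $d$ binary endpoints are ranked by importance, and two outcomes are compared on the first endpoint where they differ, as in Buyse (2010). Reading the endpoints as binary digits gives $k=2^d$. Then THR is the proportion of patients whose treated outcome loses this comparison against their own untreated outcome.

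## 3. Partial Identification

### 3.1. Basic Assumptions

We use the two assumptions of Wu and Mao (2025) and drop their rank condition.

**Assumption 1** (Randomization). In each trial, $A$ is independent of $(Y^0,Y^1)$ and takes both values with positive probability.

**Assumption 2** (Transportability). $Y^1\perp\!\!\!\perp G\mid Y^0$.

Assumption 1 identifies every $p_g$ and $q_g$. Assumption 2 says that one transition matrix $K(y\mid x)$ serves all trials, so that $q_g=p_gK$. Any stochastic matrix $K'$ with $p_gK'=q_g$ for all $g$ explains the data equally well. We call such a matrix, and the joint distribution $p_1(x)K'(y\mid x)$, *compatible*. The harm rates of the compatible distributions form the sharp identified interval $[\mathrm{THR}_L,\mathrm{THR}_U]$, whose width we denote by $W$.

Let $L_g=p_g/p_1$, and let $\mathcal V$ be the span of $L_1,\dots,L_m$. It contains the constants because $L_1=1$. Let $\mathcal B$ be the set of matrices
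$$B(x,y)=a(x)+\sum_{g=1}^mL_g(x)v_g(y),\tag{1}$$
where $a,v_1,\dots,v_m$ are arbitrary functions. For such a matrix, $\mathbb E_\mu B=\mathbb E_{p_1}a+\sum_g\mathbb E_{q_g}v_g$ is identified.

**Lemma 1.** Under Assumptions 1–2,
$$\mathrm{THR}_U=\min_{B\in\mathcal B,\ B\ge f}\mathbb E_\mu B,\qquad \mathrm{THR}_L=\max_{B\in\mathcal B,\ B\le f}\mathbb E_\mu B.$$

Lemma 1 is the usual linear programming description of causal bounds (cf. Balke and Pearl, 1997). It matters here because every matrix in (1) has rank at most $m+1$.

### 3.2. Tasks That Require Order $k$ Trials

**Proposition 1.** Let Assumptions 1–2 hold.

(a) If all cells of $\mu$ are positive, then $W=0$ if and only if the matrix $(p_g(x))_{m\times k}$ has rank $k$.

(b) If $\mu$ is uniform on $\mathcal Y^2$, then every design leaves two compatible joint distributions at total variation distance at least $(1-m/k)(1-1/k)$.

Thus little is gained by restricting attention to the harm rate alone, or by allowing a small error alone. The two relaxations must be made together.

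### 3.3. Bounding the Harm Rate with Few Trials

Fix $\tau\in(0,1)$. Given an indicator function $u_g$ on $\mathcal Y$, let trial $g$ over-represent the corresponding set:
$$p_g(x)=p_1(x)\{1+\tau(u_g(x)-\bar u_g)\},\qquad \bar u_g=\mathbb E_{p_1}u_g.\tag{2}$$
Write each outcome with $d=\lceil\log_2k\rceil$ binary digits, most significant first, and let $x_{\le\ell}$ denote the first $\ell$ digits of $x$. For $\epsilon\in(0,1)$, we consider two random designs.

- **Design I.** Give each binary string of length $1,\dots,d$ an independent uniform colour from $\kappa=\lceil d/\epsilon\rceil$ colours. Use one trial for each length $\ell$ and each colour, with $u_g(x)=1$ when $x_{\le\ell}$ has that colour.
- **Design II.** Generate the trials independently. Each draws $\ell$ uniformly from $\{1,\dots,d\}$ and marks each string of length $\ell$ independently with probability $\epsilon/(2d)$. Set $u_g(x)=1$ when $x_{\le\ell}$ is marked.

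**Theorem 1** (Upper bound). Let Assumptions 1–2 hold, and fix any transition matrix $K$. The expectation of $W$ over the design is at most $\epsilon$ in each of the following cases:

(a) Design I, which has $m=1+d\lceil d/\epsilon\rceil$;

(b) Design II with $m\ge1+2d^2\epsilon^{-1}\log\{2(d+1)/\epsilon\}$.

The interval $[\mathrm{THR}_L,\mathrm{THR}_U]$ contains the harm rate for every realization of the design. Randomness affects only its width. In Example 1, part (a) replaces $2^d$ trials by about $d^2/\epsilon$. Part (b) shows that the trials need not be coordinated.

### 3.4. Estimation

The improvement does not depend on knowing the treated distributions with extreme precision.

**Proposition 2.** In the setting of Theorem 1(a), suppose that $p_1$ and the realized design are known, and that each trial provides an independent random sample of $n_0$ treated units. There are bounds $\theta^-\le\mathrm{THR}\le\theta^+$ whose gap has expectation at most $\epsilon$ over the design. Given the design, each bound has an unbiased estimator with standard deviation at most $(d+3)/(\tau\sqrt{n_0})$.

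The estimators are linear in the treated-arm frequencies. We do not analyze the additional cost of estimating the control distributions.

## 4. Lower Bounds on the Number of Trials

### 4.1. Arbitrary Designs

Design I pays one factor of $\log k$ for the number of resolutions, and another to control false matches across resolutions. Our main result shows that no other design can remove either factor.

**Theorem 2** (Lower bound). Fix $\delta\in(0,1)$. There are constants $c_\delta>0$ and $k_\delta$ such that, for every $k\ge k_\delta$, some distribution $\mu^\star$ on $\mathcal Y^2$ with all cells positive has the following properties. Let $k^{-1/4}\le\epsilon\le1-\delta$ and $\Lambda=\log(\epsilon^{-1}\log k)$.

(a) Every real $k\times k$ matrix $B$ with $\mathbb E_{\mu^\star}|B-f|\le\epsilon/2$ satisfies
$$\operatorname{rank}B\ge\frac{2c_\delta\log^2k}{\epsilon\Lambda^9}.$$

(b) Under Assumptions 1–2 with $\mu=\mu^\star$, every design with $W\le\epsilon$ satisfies
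$$m\ge\frac{c_\delta\log^2k}{\epsilon\Lambda^9}.$$

The distribution $\mu^\star$ is explicit. Under its main component, the two potential outcomes share a random number of leading digits and then differ by one cyclic step up or down. Individual effects therefore occur on order $\log k$ different scales. Taking $\epsilon=1-\delta$ shows that the identified interval covers all but $\delta$ of $[0,1]$ until the number of trials reaches order $\log^2k/(\log\log k)^9$.

The proof of part (a) passes to wavelet coefficients, where $B$ must have many large diagonal entries. High rank would follow if the off-diagonal entries were small in mean square, but a bound on mean absolute error allows rare large values. We select about $\epsilon^{-1}\log^2k$ wavelets by a random branching scheme. Its branching rate is low enough that the large values can be avoided by deleting a small fraction of the selected wavelets.

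Let $m^*(k,\epsilon)$ be the least $m$ such that, under Assumptions 1–2, every $\mu$ with $p_1>0$ admits a design with $m$ trials and $W\le\epsilon$. Theorems 1 and 2 give the following immediately.

**Corollary 1.** For $k\ge k_\delta$ and $k^{-1/4}\le\epsilon\le1-\delta$,
$$\frac{c_\delta\log^2k}{\epsilon\Lambda^9}\le m^*(k,\epsilon)\le1+d\lceil d/\epsilon\rceil.$$
In particular, $m^*(k,\epsilon)=(\log k)^{2+o(1)}$ as $k\to\infty$ for every fixed $\epsilon\in(0,1)$.

### 4.2. Designs with Ordered Variation

Designs I and II vary the control distribution at many resolutions. Trials might instead differ only in overall severity.

**Condition 1** (Ordered variation). For every $\phi\in\mathcal V$, at most $m-1$ values of $x$ satisfy $\phi(x)\phi(x+1)<0$.

Condition 1 holds for exponential tilts $p_g(x)\propto p_1(x)e^{t_gx}$, because a nonzero combination of $m$ exponentials has at most $m-1$ real zeros. Let $\mu^\circ$ be the equal mixture of the uniform distributions on $\mathcal Y^2$, on $\{(y,y):y\le k-2\}$, and on $\{(y+1,y):y\le k-2\}$.

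**Proposition 3.** Let Assumptions 1–2 and Condition 1 hold, with $k\ge10$ and $\mu=\mu^\circ$. If $W\le1/100$, then $m\ge\sqrt{k-1}/20$.

Any $k$ distinct tilts satisfy the rank condition, so they serve as well as any other design for point identification. For bounding the harm rate, they can be exponentially less efficient than Design I.

## 5. Extension to Continuous Outcomes

Now let the outcomes take values in $[0,1)$, and let $K$ be a Markov kernel. Compatibility and $W$ are defined as before. Fix $\alpha\in(0,1]$ and $C_0\ge2$.

**Condition 2** (Margin). $\mathbb P(|Y^1-Y^0|\le t\mid G=1)\le C_0t^\alpha$ for all $t>0$.

**Proposition 4.** Let Assumptions 1–2 hold and let $m\ge2$.

(a) There is a random design, depending only on $p_1$, $m$ and $\alpha$, with $\mathbb EW\le C\log^2m/m$ for every $K$ satisfying Condition 2. Here $C$ depends only on $\alpha$ and $C_0$.

(b) The uniform distribution on $[0,1)^2$ satisfies Condition 2, and at this distribution every design has $W\ge1/\{2(m+1)\}$.

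The margin exponent thus affects the constant but not the power of $m$.

## 6. Conclusion

Under transportable state transitions, the $k$ trials required by Wu and Mao (2025) fall to $(\log k)^{2+o(1)}$ well-chosen trials when the aim is to bound the harm rate to a fixed width. The exponent two cannot be improved. The gain is asymptotic, so it offers nothing for outcomes with only a few levels, and it can be lost under ordered variation. We have not determined whether any part of the factor $\Lambda^9$ is necessary. Theorem 1 also concerns each fixed transition matrix, and does not provide one realized design that works for all of them simultaneously.

## References

Alman, J. and Williams, R. (2017). Probabilistic rank and matrix rigidity. *Proceedings of STOC*.

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18.

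Alon, N., Lee, T., Shraibman, A. and Vempala, S. (2013). The approximate rank of a matrix and its algorithmic applications. *Proceedings of STOC*.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Statistics in Medicine*, 29.

Chang, S.-Y. A. and Fefferman, R. (1980). A continuous version of duality of $H^1$ with BMO on the bidisc. *Annals of Mathematics*, 112.

Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26.

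Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16.

Kashin, B. S., Malykhin, Yu. V. and Ryutin, K. S. (2018). Kolmogorov width and approximate rank. *Proceedings of the Steklov Institute of Mathematics*, 303.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63.

Lu, J., Ding, P. and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. *Journal of Educational and Behavioral Statistics*, 43.

Malykhin, Yu. (2022). Widths and rigidity. arXiv:2205.03453.

Malykhin, Yu. (2025). Kolmogorov widths of the class $W_1^1$. arXiv:2502.06716.

Mandel, M. and Rodan, D. (2026). Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754.

Shahn, Z. and Madigan, D. (2025). Identification and estimation of joint potential outcome distributions from a single study. arXiv:2509.20506.

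Wu, P. and Mao, X. (2025). The promises of multiple experiments: identifying joint distribution of potential outcomes. arXiv:2504.20470.

Wu, P. and Wang, L. (2026). A distributional perspective on Pearl's causal hierarchy: from marginal to joint and individualized potential outcomes. arXiv:2601.20405.

# Supplementary Material

## S1. Technical Proofs

We use two published results. For a function on a finite set, $\|\cdot\|_1$ is its average absolute value. For a vector, $|\cdot|$ is the Euclidean norm.

**Lemma S1** (Lewis, 1978). Every $r$-dimensional space of real functions on a finite set has a basis $U=(U_1,\dots,U_r)^\top$ for which the average of $UU^\top/|U|$ is the identity matrix, with $0/0=0$.

Taking the trace shows that $|U|$ has average $r$. Also, $|v|^2$ is the average of $(v^\top U)^2/|U|$, so
$$|v|\le\|v^\top U\|_1\quad\text{for all }v\in\mathbb R^r.\tag{S1}$$

**Lemma S2** (Burkholder, 1988). Let $d_0,\dots,d_n$ be the differences of a martingale with values in a Hilbert space, where $d_0$ is its initial value. For $1<p\le2$,
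$$\Big\|\Big(\sum_i|d_i|^2\Big)^{1/2}\Big\|_{L_p}\le\frac1{p-1}\Big\|\sum_id_i\Big\|_{L_p}.$$

### S1.1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The compatible joint distributions are the matrices $\mu'\ge0$ satisfying
$$\sum_y\mu'(x,y)=p_1(x),\qquad\sum_xL_g(x)\mu'(x,y)=q_g(y)\quad\text{for all }x,y,g.$$
This set is nonempty and compact. Maximize or minimize $\mathbb E_{\mu'}f$ over it, and attach multipliers $a(x)$ and $v_g(y)$ to the constraints. Strong duality gives both formulas, with the optima attained. ∎

One endpoint of the identified interval lies within $W/2$ of THR. The optimal matrix for that endpoint lies on one side of $f$. Hence
$$\text{some }B\in\mathcal B\text{ satisfies }\mathbb E_\mu|B-f|\le W/2.\tag{S2}$$

*Proof of Proposition 1.* (a) Rank $k$ determines $K$, as in Wu and Mao (2025). Conversely, if $W=0$ and $\mu$ is positive, then (S2) gives $f\in\mathcal B$. Differences of columns of a matrix in $\mathcal B$ belong to $\mathcal V$. Thus $f(x,y-1)-f(x,y)=\mathbb I(x=y)$ belongs to $\mathcal V$ for $y=1,\dots,k-1$. Together with the constants, these functions span $\mathbb R^k$.

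(b) Let $\psi$ be an extreme point of $\{\psi\in[-1,1]^k:\mathbb E_{p_g}\psi=0\text{ for all }g\}$. At least $k-m$ of its coordinates equal $\pm1$. Let $\chi\in\{-1,0,1\}^k$ have sum zero and at most one zero coordinate. The matrices $K^\pm(y\mid x)=\{1\pm\psi(x)\chi(y)\}/k$ are compatible. Their joint distributions are at total variation distance $\|\psi\|_1\|\chi\|_1\ge(1-m/k)(1-1/k)$. ∎

### S1.2. Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* By (2), each $u_g$ belongs to $\mathcal V$. Associate with $y$ the following $d+1$ strings: $y$ itself and, for $\ell=1,\dots,d$, the string $y_{\le\ell}$ with its last digit flipped. Every $x$ has exactly one of them as a prefix. Let $\mathcal S^+(y)$ contain those in which a 0 was flipped to 1, and let $\mathcal S^-(y)$ contain the others. Then $y<x$ exactly when the prefix of $x$ lies in $\mathcal S^+(y)$.

(a) For a string $w$, let $g(w)$ be the trial with the length and colour of $w$. Define
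$$B^+(x,y)=\sum_{w\in\mathcal S^+(y)}u_{g(w)}(x),\qquad B^-(x,y)=1-\sum_{w\in\mathcal S^-(y)}u_{g(w)}(x).\tag{S3}$$
Both matrices belong to $\mathcal B$. Since $u_{g(w)}(x)=1$ whenever $w$ is a prefix of $x$, we have $B^-\le f\le B^+$.

The gap $B^+(x,y)-B^-(x,y)$ is the sum of $u_{g(w)}(x)$ over the $d$ associated strings that are not prefixes of $x$. Each term has expectation $1/\kappa$. Since $\mu$ does not depend on the colouring, Lemma 1 gives $\mathbb EW\le d/\kappa\le\epsilon$.

(b) Let $g(w)$ be the first trial that marks $w$, if there is one. Use (S3) for those $y$ whose $d+1$ strings are all marked. For the remaining $y$, set $B^+(\cdot,y)=1$ and $B^-(\cdot,y)=0$. Again $B^\pm\in\mathcal B$ and $B^-\le f\le B^+$.

A given string is never marked with probability at most $\exp\{-(m-1)\epsilon/(2d^2)\}$. Given $g(w)=g$, any other string of the same length is marked by trial $g$ with probability $\epsilon/(2d)$. The expected gap at each $(x,y)$ is therefore at most
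$$(d+1)\exp\{-(m-1)\epsilon/(2d^2)\}+\epsilon/2\le\epsilon.\qquad∎$$

*Proof of Proposition 2.* Put $\theta^\pm=\mathbb E_\mu B^\pm$. The preceding proof bounds their expected gap. Each of $B^+$ and $1-B^-$ has the form $\sum_{g\ge2}u_g(x)v_g(y)$, where $v_g(y)$ counts the relevant strings assigned to trial $g$. Only two of the $d+1$ strings share a length, so $\sum_gv_g\le d+1$ and $\sum_gv_g^2\le d+3$. By (2),
$$\mathbb E_\mu\sum_{g\ge2}u_gv_g=\tau^{-1}\sum_{g\ge2}\mathbb E_{q_g}v_g+\mathbb E_{q_1}\sum_{g\ge2}(\bar u_g-\tau^{-1})v_g.$$
Replace the expectations on the right by sample means. Since $q_g\le2q_1$ and $|\bar u_g-\tau^{-1}|\le\tau^{-1}$, the variance is at most
$$\frac{2(d+3)+(d+1)^2}{\tau^2n_0}\le\frac{(d+3)^2}{\tau^2n_0}.\qquad∎$$

### S1.3. Proof of Theorem 2

Part (b) follows from part (a) and (S2), because matrices in $\mathcal B$ have rank at most $m+1\le2m$. We prove part (a).

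Let $b=\lceil6/\delta\rceil\ge7$ and $k_\delta=b^4$. Throughout, $C$ and $c$ are positive constants that depend only on $b$ and may change between occurrences. Let $n$ be the largest power of two with $b^{2n}\le k$, and put
$$h=1+\log_2n,\qquad T=\lceil1/\epsilon\rceil.$$
Since $b^{4n}>k$, we have
$$\frac{\log k}{4\log b}<n\le\log k,\qquad b^{-n}\le\epsilon,\qquad 2\le T\le\frac2\epsilon,\qquad\Lambda\ge1,\qquad h\le\min(n,C\Lambda).\tag{S4}$$

**Step 1: the distribution $\mu^\star$.** Identify $\mathcal X=\{0,\dots,b^{2n}-1\}\subseteq\mathcal Y$ with the words of length $2n$ in base $b$, most significant digit first. Write $|w|$ for the length of a word $w$. The notation $\mathbb E(\,\cdot\mid w,w')$ means that $x$ and $y$ are independent uniform elements of $\mathcal X$ with prefixes $w$ and $w'$.

For $|w|<2n$, let $\lambda_w$ be the uniform distribution on pairs $(x,y)$ that both have prefix $w$. Let $\nu_w^\pm$ be $\lambda_w$ conditioned on $x_{|w|+1}-y_{|w|+1}\equiv\pm1\pmod b$, and put $\nu_w=(\nu_w^++\nu_w^-)/2$. Then
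$$\mathbb E_{\nu_w^+}f=1-1/b,\qquad\mathbb E_{\nu_w^-}f=1/b.\tag{S5}$$

Let $Z_0$ be the empty word. For $1\le i\le h$, let $Z_i$ be a word with independent uniform digits, whose length is uniform on
$$\mathcal L_i=\{n+sn2^{1-i}:s=0,\dots,2^{i-1}-1\}.$$
In particular, $\mathcal L_h=\{n,\dots,2n-1\}$. Define the mixtures
$$\nu=\mathbb E\,\nu_{Z_h},\qquad\lambda=\frac1h\sum_{j=0}^{h-1}\mathbb E\,\lambda_{Z_j},\qquad\mu^\star=\Big(1-\frac2b\Big)\nu+\frac1b\lambda+\frac1b\mathrm{Unif}(\mathcal Y^2).$$
Both $\nu$ and $\lambda$ have uniform marginals on $\mathcal X$. The distribution $\mu^\star$ is positive and does not depend on $\epsilon$.

**Step 2: truncation.** Suppose that $\mathbb E_{\mu^\star}|B-f|\le\epsilon/2$. Restrict $B$ to $\mathcal X^2$ and let $r$ be the rank of the restriction. By (S4), it suffices to prove $r\ge cTn^2/\Lambda^9$. We may assume $r\le n^2/\epsilon$.

Since $\epsilon\le1-6/b\le(1-2/b)(1-4/b)$,
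$$\mathbb E_\nu|B-f|\le\tfrac12(1-4/b),\qquad\mathbb E_\lambda|B-f|\le b\epsilon/2.$$
The first inequality and (S5) exclude $r=0$. The second shows that the average of $|B|$ over $\mathcal X^2$ is at most $1+bh/2\le bh$, because $\lambda$ gives weight $1/h$ to the uniform distribution $\lambda_{Z_0}$.

Apply Lemma S1 to the row space of $B$. By (S1), $|B(x,y)|\le\|B(x,\cdot)\|_1|U(y)|$. Set to zero the rows with $\|B(x,\cdot)\|_1>4b^2h/\epsilon$ and the columns with $|U(y)|>4br/\epsilon$. By Markov's inequality, this affects at most a fraction $\epsilon/(4b)$ of the rows and of the columns. The rank does not increase, and the errors under $\nu$ and $\lambda$ increase by at most $\epsilon/(2b)$.

Call the new matrix $B$ and put $\Delta=B-f$. Using $|B|\le16b^3hr/\epsilon^2$ and (S4), we obtain
$$\mathbb E_\nu|\Delta|\le\tfrac12(1-3/b),\qquad\mathbb E_\lambda|\Delta|\le b\epsilon,\qquad\max|\Delta|/\epsilon\le17b^3e^{4\Lambda}.\tag{S6}$$

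**Step 3: many diagonal coefficients are large.** Let $\omega$ be a primitive $b$-th root of unity. For $t\in\{1,\dots,b-1\}$ and words $w,w'$ shorter than $2n$, define
$$\widehat F_t(w,w')=\mathbb E\big\{F(x,y)\,\omega^{t(x_{|w|+1}-y_{|w'|+1})}\mid w,w'\big\}.$$
The density of $\nu_w^\pm$ relative to $\lambda_w$ is $\sum_{t=0}^{b-1}\omega^{t(x_{|w|+1}-y_{|w|+1}\mp1)}$. Together with (S5), this gives
$$\sum_{t=1}^{b-1}(\omega^{-t}-\omega^t)\widehat B_t(w,w)=\mathbb E_{\nu_w^+}B-\mathbb E_{\nu_w^-}B\ge1-\frac2b-2\mathbb E_{\nu_w}|\Delta|.$$

Take $w=Z_h$. By (S6) and Markov's inequality, $2\mathbb E_{\nu_w}|\Delta|\le1-5/(2b)$ with probability at least $1/(2b)$. On that event the right side is at least $1/(2b)$, so some $t$ has $|\widehat B_t(w,w)|\ge c_0:=1/(4b^2)$. Consequently, one fixed $t$ satisfies
$$\mathbb P\big\{|\widehat B_t(Z_h,Z_h)|\ge c_0\big\}\ge2c_0.\tag{S7}$$
We fix this $t$ and drop the subscript.

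**Step 4: square functions.** Let $\mathsf E_\ell$ average a function of one word over the digits after position $\ell$. On functions of two words, define the mutually orthogonal projections
$$D_{\ell\ell'}=(\mathsf E_{\ell+1}-\mathsf E_\ell)\otimes(\mathsf E_{\ell'+1}-\mathsf E_{\ell'}).$$
Each of the two characters defining $\widehat F$ has mean zero. Replacing $F$ by $D_{|w||w'|}F$ therefore leaves $\widehat F(w,w')$ unchanged, and so
$$|\widehat F(w,w')|^2\le\mathbb E\{(D_{|w||w'|}F)^2\mid w,w'\}.\tag{S8}$$

For a word $z$, define on the support of $\lambda_z$
$$S_z=\Big\{\sum_{\ell,\ell'=|z|}^{2n-1}(D_{\ell\ell'}\Delta)^2\Big\}^{1/2}.$$
Put $\sigma_j=\mathbb E\,\mathbb E_{\lambda_{Z_j}}S_{Z_j}$ and $\sigma=\sum_{j=0}^{h-1}\sigma_j$.

Let $p=1+1/\Lambda$. Apply Lemma S2 in $y$, for each fixed $x$, to the vector of martingale differences of $\Delta$ in $x$. Then apply it in $x$, for each fixed $y$. This gives
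$$\mathbb E_{\lambda_z}S_z^p\le\Lambda^{2p}\,\mathbb E_{\lambda_z}|\Delta|^p.$$
By (S6), $\mathbb E_\lambda|\Delta/\epsilon|^p\le b(17b^3e^{4\Lambda})^{1/\Lambda}\le C$. Jensen's inequality now gives $\sigma/h\le C\Lambda^2\epsilon$, and hence
$$T\sigma\le C\Lambda^3.\tag{S9}$$

For a threshold $M$ chosen in Step 6, let $\Omega_z=\{S_z>M\}$. For words $w,w'$ extending $z$, define
$$\rho_z(w,w')=\mathbb E(\mathbb I_{\Omega_z}\mid w,w').$$
Suppose that $\rho_z(w,w')\le1/(2b^2)$. Fixing the next digit of each word splits the rectangle with prefixes $(w,w')$ into $b^2$ equal parts. The function $D_{|w||w'|}\Delta$ is constant on each part, and $\Omega_z$ fills at most half of each. By (S8),
$$|\widehat\Delta(w,w')|^2\,\mathbb I\Big\{\rho_z(w,w')\le\frac1{2b^2}\Big\}\le2\,\mathbb E\{(D_{|w||w'|}\Delta)^2\,\mathbb I_{\Omega_z^c}\mid w,w'\}.\tag{S10}$$
This use of rectangles that mostly avoid a level set of the square function comes from two-parameter harmonic analysis (Chang and Fefferman, 1980).

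**Step 5: a random family of words.** Build a family tree with generations $0,\dots,h$, in which each individual $\xi$ carries a word $w_\xi$.

- The root carries the empty word. It has $T$ children, each carrying a uniform word of length $n$.
- An individual in generation $i\in\{1,\dots,h-1\}$ has four children. Two keep its word. Each of the other two appends $n2^{-i}$ uniform digits.

All new digits are independent. The tree and the word lengths are not random.

Generation $i\ge1$ has $N_i=T4^{i-1}$ individuals, and $N_0=1$. Put $N=N_h=Tn^2$, and call the individuals in generation $h$ leaves. The word of a uniformly chosen individual in generation $i$ has the distribution of $Z_i$.

We count an individual as its own ancestor and descendant, and write $\xi\wedge\xi'$ for the last common ancestor. Given the word of $\xi\wedge\xi'$, the digits appended along the two lines of descent are independent and uniform.

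Fix an individual in generation $j$. Among its descendants in generation $i\ge j$, any given word length occurs at most $R_{ji}$ times, where
$$R_{00}=1,\qquad R_{0i}=T2^{i-1}\ \ (i\ge1),\qquad R_{ji}=2^{i-j}\ \ (j\ge1).$$
This holds because a length determines the generations at which digits were appended. Direct substitution, using $T\ge2$, gives
$$N_jR_{ji}R_{ji'}\le T\,2^{-|i-i'|}N_{\max(i,i')}\quad(i,i'\ge j),\qquad N_jR_{jh}^2=N\quad(j\ge1).\tag{S11}$$

**Step 6: pruning.** We delete a small fraction of the leaves so that the indicator in (S10) equals one for every remaining pair.

Take any ordered pair of individuals $(\xi,\xi')$ and put $\gamma=\xi\wedge\xi'$. For a function $\phi$ of a word, let $\partial_\xi\phi=\phi(w_\xi)-\phi(w_{\mathrm{parent}(\xi)})$ if $\xi\ne\gamma$, and let $\partial_\gamma\phi=\phi(w_\gamma)$. Define
$$J(\xi,\xi')=(\partial_\xi\otimes\partial_{\xi'})\rho_{w_\gamma}.$$
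For distinct leaves $\beta,\beta'$ with $\beta\wedge\beta'=\gamma$, telescoping gives
$$\rho_{w_\gamma}(w_\beta,w_{\beta'})=\sum_{\xi,\xi'}J(\xi,\xi').\tag{S12}$$
Here $\xi$ runs along the line from $\gamma$ to $\beta$, and $\xi'$ along the line from $\gamma$ to $\beta'$. All these pairs have last common ancestor $\gamma$.

Fix $\gamma$ in generation $j<h$ and condition on $w_\gamma=z$. Put $Q_\gamma=\mathsf E_{|z|}$, and put $Q_\xi=\mathsf E_{|w_\xi|}-\mathsf E_{|w_{\mathrm{parent}(\xi)}|}$ for the other descendants $\xi$ of $\gamma$. If $\xi\wedge\xi'=\gamma$, the independence in Step 5 shows that $J(\xi,\xi')$ is distributed as $(Q_\xi\otimes Q_{\xi'})\mathbb I_{\Omega_z}$ under $\lambda_z$.

In generation $i>j$, a nonzero $Q_\xi$ projects onto the martingale differences in the last $n2^{1-i}$ digit positions of $w_\xi$. Distinct lengths in $\mathcal L_i$ differ by at least $n2^{1-i}$. The nonzero projections in one generation are therefore equal or orthogonal, and each occurs at most $R_{ji}$ times. This also holds trivially for $i=j$.

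Summing over pairs in generations $(i,i')$ with last common ancestor $\gamma$, Bessel's and Markov's inequalities give
$$\sum_{\xi,\xi'}\mathbb E\{J(\xi,\xi')^2\mid w_\gamma=z\}\le R_{ji}R_{ji'}\lambda_z(\Omega_z)\le R_{ji}R_{ji'}\frac{\mathbb E_{\lambda_z}S_z}{M}.\tag{S13}$$

Set
$$\eta_{ii'}=\frac{2^{-|i-i'|/3}}{18b^2(h+1)}.$$
Since $\sum_{s\in\mathbb Z}2^{-|s|/3}<9$, we have $\sum_{i,i'=0}^h\eta_{ii'}\le1/(2b^2)$.

Consider each pair $(\xi,\xi')$, in generations $(i,i')$, whose last common ancestor is not a leaf. If $|J(\xi,\xi')|>\eta_{ii'}$, delete all leaves descending from the member in the later generation, choosing $\xi$ in a tie. This removes at most a fraction $1/N_{\max(i,i')}$ of the leaves. By Chebyshev's inequality, (S13), (S11) and (S9), the expected deleted fraction is at most
$$\sum_{j=0}^{h-1}\sum_{i,i'=j}^h\frac{N_jR_{ji}R_{ji'}\,\sigma_j}{N_{\max(i,i')}M\eta_{ii'}^2}\le\frac{T\sigma}M\sum_{i,i'=0}^h\frac{2^{-|i-i'|}}{\eta_{ii'}^2}\le\frac{Ch^3T\sigma}M\le\frac{C\Lambda^6}M.$$
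Choose $M$ to be a large enough constant multiple of $\Lambda^6$ that this is at most $c_0$.

Let $\mathcal I$ be the set of surviving leaves $\beta$ with $|\widehat B(w_\beta,w_\beta)|\ge c_0$. By (S7),
$$\mathbb E|\mathcal I|\ge c_0N.\tag{S14}$$
If a term of (S12) exceeded its threshold, one of the two leaves would have been deleted. Hence
$$\rho_{w_{\beta\wedge\beta'}}(w_\beta,w_{\beta'})\le\frac1{2b^2}\quad\text{for all distinct }\beta,\beta'\in\mathcal I.\tag{S15}$$

**Step 7: the off-diagonal coefficients are small.** Fix $\gamma$ in generation $j<h$ and condition on $w_\gamma=z$. Consider the pairs of leaves with $\beta\wedge\beta'=\gamma$. The two words of such a pair are independent uniform extensions of $z$, and each pair of lengths occurs at most $R_{jh}^2$ times.

By (S15), the indicator of $\{\beta,\beta'\in\mathcal I\}$ is bounded by the indicator in (S10). The conditional expectation of the sum of $|\widehat\Delta(w_\beta,w_{\beta'})|^2$ over these pairs in $\mathcal I$ is therefore at most
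$$2R_{jh}^2\,\mathbb E_{\lambda_z}\{S_z^2\,\mathbb I(S_z\le M)\}\le2MR_{jh}^2\,\mathbb E_{\lambda_z}S_z.$$
Summing over $\gamma$ and using (S11) and (S9) gives
$$\mathbb E\sum_{\beta\ne\beta'\in\mathcal I}|\widehat\Delta(w_\beta,w_{\beta'})|^2\le2MNT\sigma\le C\Lambda^9N.$$

Next consider $f$, summing over all pairs of distinct leaves. By (S8), Bessel's inequality and $|f|\le1$, the pairs with last common ancestor in generation $j\ge1$ contribute at most $N_jR_{jh}^2=N$ to $\mathbb E\sum|\widehat f(w_\beta,w_{\beta'})|^2$.

For $j=0$, note that the words of leaves have length at least $n$. If two such words differ within their first $n$ digits, then $f$ is constant on their rectangle and the coefficient vanishes. We may thus replace $f$ by $f\,\mathbb I(x_{\le n}=y_{\le n})$, whose mean square on $\mathcal X^2$ is at most $b^{-n}$. These pairs contribute at most $R_{0h}^2b^{-n}=TNb^{-n}\le2N$, by (S4).

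Since $B=f+\Delta$ and $h\le C\Lambda$, we conclude that
$$\mathbb E\sum_{\beta\ne\beta'\in\mathcal I}|\widehat B(w_\beta,w_{\beta'})|^2\le C\Lambda^9N.\tag{S16}$$

**Step 8: the rank.** We finish with the standard comparison of trace and Frobenius norm (cf. Alon, 2009). Define the complex matrix
$$\Gamma(\beta,\beta')=\widehat B(w_\beta,w_{\beta'})/\widehat B(w_\beta,w_\beta),\qquad\beta,\beta'\in\mathcal I.$$
It is obtained from $B$ by multiplying by one matrix on each side, so its rank is at most $r$. Its trace is $|\mathcal I|$. The modulus of the trace is at most the sum of the singular values, so the Cauchy–Schwarz inequality gives
$$|\mathcal I|^2\le r\|\Gamma\|_F^2\le r\Big\{N+c_0^{-2}\sum_{\beta\ne\beta'\in\mathcal I}|\widehat B(w_\beta,w_{\beta'})|^2\Big\}.$$
Take expectations and apply Jensen's inequality, (S14) and (S16). This yields $c_0^2N^2\le Cr\Lambda^9N$. Hence $r\ge cTn^2/\Lambda^9$, as required. ∎

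### S1.4. Proof of Proposition 3

Let $U$ be the basis of $\mathcal V$ from Lemma S1. Since $\mathcal V$ contains the constants, $U(x)\ne0$ for every $x$. Let $\vartheta_y$ be the angle between $U(y)$ and $U(y+1)$. For a standard Gaussian vector $v$, the function $v^\top U$ changes sign between $y$ and $y+1$ with probability $\vartheta_y/\pi$. Condition 1 therefore gives
$$\sum_{y=0}^{k-2}\vartheta_y\le\pi m.\tag{S17}$$

Take $B$ from (S2) and put $\Delta=B-f$. The mean of $|\Delta|$ under each component of $\mu^\circ$ is at most $3/200$. Draw $y$ uniformly from $\{0,\dots,k-2\}$ and, independently, $y'$ uniformly from $\mathcal Y$. Put
$$e=\sum_{s=y,\,y'}\big\{|\Delta(y,s)|+|\Delta(y+1,s)|+\|\Delta(\cdot,s)\|_1\big\}.$$
Each of the six terms has mean at most $\frac k{k-1}\cdot\frac3{200}$, so $\mathbb Ee\le1/10$. The events $\{e>1/2\}$, $\{y'=y\}$ and $\{|U(y+1)|>10m\}$ have probabilities at most $1/5$, $1/10$ and $1/9$. For at least half of the values of $y$, some $y'$ therefore avoids all three.

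For such a pair, let $\phi=B(\cdot,y)-B(\cdot,y')\in\mathcal V$. Then
$$\phi(y+1)-\phi(y)\ge1/2,\qquad|\phi(y)|\le3/2,\qquad\|\phi\|_1\le3/2.$$
Write $\phi-\phi(y)=v^\top U$. By (S1), $|v|\le3$. Since $v^\top U(y)=0$,
$$1/2\le v^\top U(y+1)\le|v|\,|U(y+1)|\sin\vartheta_y\le30m\,\vartheta_y.$$
Now (S17) gives $(k-1)/(120m)\le\pi m$, and the claim follows from $120\pi<400$. ∎

### S1.5. Proof of Proposition 4

(a) Put $d=\lceil\alpha^{-1}\log_2m\rceil$ and $\kappa=\lfloor(m-1)/d\rfloor$. If $\kappa=0$, then $m$ is bounded in terms of $\alpha$, and $W\le1$ suffices. Otherwise $\kappa\ge m/(2d)$. Apply Design I to the first $d$ binary digits, with $\kappa$ colours and $\tau=1/2$. Give any unused trials the control distribution $p_1$.

Define $B^\pm$ by (S3), now placing $y_{\le d}$ in both $\mathcal S^+(y)$ and $\mathcal S^-(y)$. Then $B^-\le f\le B^+$, and each of $B^\pm$ has the same mean under all compatible distributions. The expected gap at $(x,y)$ is at most $\mathbb I(x_{\le d}=y_{\le d})+(d+1)/\kappa$. By Condition 2,
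$$\mathbb EW\le C_02^{-\alpha d}+\frac{d+1}\kappa\le\frac{C_0+2d(d+1)}m.$$

(b) Condition 2 holds because $\min(1,2t)\le C_0t^\alpha$. The theorem of Hobby and Rice (1965) states that any $m$ integrable functions on $[0,1]$ are orthogonal to some $\pm1$-valued step function with at most $m+1$ pieces. Let $\psi$ be such a function for the densities of the absolutely continuous parts of $p_1,\dots,p_m$. Redefine $\psi$ as zero on a Lebesgue null set that carries the singular parts. Then $\mathbb E_{p_g}\psi=0$ for every $g$.

Let $\Psi(y)=\int_y^1\psi(x)\,dx$. Let $a$ be a median of $\Psi$ under the uniform distribution, and put $\chi=\operatorname{sign}(\Psi-a)$. Since $\Psi$ has slope $\pm1$ on each piece, $\int\chi=0$. The kernels with densities $1\pm\psi(x)\chi(y)$ are therefore compatible. Their harm rates differ by
$$2\int\chi\Psi=2\int|\Psi-a|.$$
A piece of length $\ell$ contributes at least $\ell^2/4$ to $\int|\Psi-a|$. There are at most $m+1$ pieces and their lengths sum to one, so $W\ge1/\{2(m+1)\}$. ∎
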